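# Conservative inference in credal networks using signed masses: when bad intervals need no fixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief inference in credal networks widens, or *fixes*, every probability interval whose standard mass function would have a negative entry. We ask when the negative entries can simply be kept. In a chain they always can: the result is conservative and at least as tight as under any fixing. For an arbitrary graph and target variable, we determine exactly which sets of nodes may be left unfixed, by a separation condition that can be checked in polynomial time. When the condition fails, the computed lower probability can exceed one. Finally, every local model with a negative mass, however small, breaks inference in some network, and we find the exact exponential rate at which the error grows.

## 1 Introduction

Credal networks (CNs) describe sets of Bayesian networks through imprecise local models. Sangalli, Krak and de Campos [1] proposed to bound their marginals with the operations of Dempster-Shafer theory, following Smets [2] and Shenoy [3]. They represent a probability interval by a *standard good mass* and prove that the resulting inferences in chains are conservative. If one entry of this mass is negative, the interval is called *bad* and is widened until the entry vanishes. They identify this fixing as a major source of imprecision. More general outer approximations by belief functions are studied by Montes, Miranda and Vicig [4].

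The formulas of belief inference are polynomials in the masses, so they can also be evaluated on bad intervals. This raises a question: which intervals actually have to be fixed?

The closest earlier work concerns two independent variables, where the unfixed computation is the Möbius product of capacities [5, 6]. This product is known not to be monotone in general [6], and Destercke [7] studied it for 2-monotone factors. Bérczi et al. [8, Corollary 3.19] prove, in conjugate form, that a belief function and a 2-monotone capacity have a 2-monotone product. These works do not treat conditional models or the role of the graph.

We answer the question for marginal inference on every directed acyclic graph. A set of nodes may be left unfixed, whatever the local models, exactly when certain regions of the moral graph are ordered by inclusion. In particular, fixing is never needed in chains. We also show that goodness is exactly what makes a standard mass safe for repeated use in all networks.

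Two ideas are borrowed. We use Owen's probabilistic reading of multilinear extensions [9]. Our graphical condition and elimination order are modelled on the soluble influence diagrams of Lauritzen and Nilsson [10], with unfixed nodes in place of decisions.

## 2 Preliminaries

This section sets the notation for networks, capacities and intervals. All state spaces are finite and have at least two elements.

### 2.1 Credal networks

Let $G$ be a directed acyclic graph. A node $v$ carries a variable $X_v$ with state space $E_v$. Its parents form the set $pa(v)$, and its *family* is $fa(v):=pa(v)\cup\{v\}$. The *moral graph* joins two nodes whenever they lie in a common family.

A *row* is a pair $(v,\pi)$, where $\pi$ is a configuration of $pa(v)$. A CN assigns to each row a set of distributions on $E_v$. Under complete independence it represents all Bayesian networks whose rows are chosen from these sets.

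We fix a target node $t$ and write $\underline{\mathbb P}(A)$ for the infimum of $\mathbb P(X_t\in A)$ over these networks. Upper probabilities follow by taking complements. Nodes without a directed path to $t$ affect none of the quantities below. **We delete them, so that every node has a directed path to $t$.**

### 2.2 Capacities and signed mass functions

A set function $\nu$ on $E$ with $\nu(\emptyset)=0$ and $\nu(E)=1$ has a unique *signed mass* $m$, its Möbius inverse, such that
$$\nu(W)=\sum_{F\subseteq W}m(F)\qquad\text{for all }W\subseteq E.$$
We have $m(\emptyset)=0$ and $\sum_F m(F)=1$, and we put $\|m\|:=\sum_F|m(F)|$.

We call $\nu$ a *capacity* if it is monotone, and a *belief function* if $m\ge0$. A capacity is *2-monotone* if it is supermodular, that is,
$$\nu(W\cup W')+\nu(W\cap W')\ge\nu(W)+\nu(W').$$

**The global model.** A *specification* $\nu$ assigns to each row a capacity $\nu_{v,\pi}$ on $E_v$, with signed mass $m_{v,\pi}$. It is a *belief specification* if all these capacities are belief functions. Specifications are compared row by row and event by event.

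Given sets $F=(F_{v,\pi})$, one for each row, let
$$\mathcal C(F):=\{x:\ x_v\in F_{v,x_{pa(v)}}\text{ for all }v\}.$$
We call $x_v\in F_{v,x_{pa(v)}}$ the *constraint of $v$*. It involves only the variables in $fa(v)$.

Smets' conditional embedding sends $F_{v,\pi}$ to $\{x:x_{pa(v)}\ne\pi\text{ or }x_v\in F_{v,\pi}\}$. The intersection of these sets is $\mathcal C(F)$, which is nonempty when all $F_{v,\pi}$ are. Dempster's rule therefore needs no normalization, and marginalizing to $t$ gives
$$L_\nu(A):=\sum_{F:\ \mathcal C(F)^{\downarrow t}\subseteq A}\ \prod_{v,\pi}m_{v,\pi}(F_{v,\pi}),\qquad A\subseteq E_t,\tag{1}$$
where $\downarrow t$ denotes projection on $E_t$. For belief specifications, this is the global model of [1, 3]. We use the same formula for signed masses.

If every row is a probability measure, then $\mathcal C(F)$ is a single configuration drawn from the Bayesian network. In that case $L_\nu(A)=\mathbb P(X_t\in A)$.

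### 2.3 Probability intervals

Let $(\underline p,\overline p)$ be a probability interval on $E=\{1,\dots,n\}$ that contains at least one distribution. It is *coherent* if each bound is attained by such a distribution. A coherent interval is *good* if
$$\Delta:=\sum_i\overline p_i+(n-2)\sum_i\underline p_i-(n-1)\ge0,$$
and *bad* otherwise.

We use two representations of an interval. The first is
$$\sigma(W):=\begin{cases}1&\text{if }W=E,\\ 1-\overline p_i&\text{if }W=E\setminus\{i\},\\ \sum_{i\in W}\underline p_i&\text{if }|W|\le n-2.\end{cases}\tag{2}$$
For $n\ge3$, its signed mass is $\underline p_i$ on $\{i\}$, $\ 1-\overline p_i-\sum_{h\ne i}\underline p_h$ on $E\setminus\{i\}$, and $\Delta$ on $E$. These are the formulas of the standard good mass [1]. We call this the *standard mass*, whatever the sign of $\Delta$. For a coherent interval, $\sigma$ is a capacity and only the mass $\Delta$ can be negative.

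The second is the natural extension of a coherent interval,
$$\lambda(W):=\max\Big\{\sum_{i\in W}\underline p_i,\ 1-\sum_{i\notin W}\overline p_i\Big\},$$
which is a 2-monotone capacity [11]. Every distribution $P$ in the interval satisfies $\sigma\le P$ and $\lambda\le P$. For a CN given by coherent intervals, $L_\sigma$ and $L_\lambda$ denote (1) with the respective representation in every row.

## 3 Belief inference with signed masses

We begin with the step-by-step method of [1]. For a set function $\nu$ with signed mass $m$, put
$$f_\nu(x):=\sum_F m(F)\prod_{i\in F}x_i,\qquad x\in[0,1]^n.$$
Consider a link $X\to Y$ with bounds $\underline p^i_j\le\mathbb P(Y=j\mid X=i)\le\overline p^i_j$. If $\sigma$ represents the current interval for $X$, the method returns
$$\underline p^Y_j=f_\sigma(\underline p^1_j,\dots,\underline p^n_j),\qquad \overline p^Y_j=1-f_\sigma(1-\overline p^1_j,\dots,1-\overline p^n_j).\tag{3}$$
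A *fixing procedure* first replaces the current interval by a good interval containing it. The replacement may depend on the bound being computed, as in the ad-hoc fixing of [1].

**Theorem 1.** *Apply (3) along a credal chain without any fixing. At every node, the resulting interval contains the credal interval and is contained in the interval returned by any fixing procedure.*

*Proof.* Let $W_x$ contain each $i$ independently with probability $x_i$. Since $\Pr(F\subseteq W_x)=\prod_{i\in F}x_i$, we have Owen's identity $f_\nu(x)=\mathbb E\,\nu(W_x)$. Hence $\nu\le\nu'$ implies $f_\nu\le f_{\nu'}$, regardless of the signs of the masses.

Take a compatible Bayesian network, and suppose that its marginal $P$ for $X$ lies in the current interval. Then $0\le\sigma\le P$, so
$$0\le\underline p^Y_j\le\sum_iP(i)\,\underline p^i_j\le\mathbb P(Y=j).$$
Likewise $\mathbb P(Y=j)\le\overline p^Y_j\le1$. By (2), widening an interval decreases $\sigma$, and therefore widens the output of (3). Both claims follow by induction along the chain. The intermediate intervals need not be coherent. ∎

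Outside chains, negative masses can be harmful.

**Example 1.** Let $X$ and $Y$ be roots with eleven states, each with probability in $[0,0.1]$. Their common child records whether $X=Y\in\{1,2\}$. The standard mass gives $0.9$ to each set of ten states and $-8.9$ to the whole space. A product of two such sets avoids $(1,1)$ and $(2,2)$ exactly when one factor omits $1$ and the other omits $2$. The computed lower probability that the recorded event fails is therefore $2\cdot0.9^2=1.62$. ⋄

### 3.1 Nested sets of nodes

For $v\ne t$, let $D(v)$ be the connected component of $t$ in the moral graph after deleting $fa(v)$. Put $D(t):=\emptyset$. Every strict descendant of $v$ lies in $D(v)$, because its directed paths to $t$ avoid $fa(v)$.

We call a set $N$ of nodes **nested** if the sets $D(v)$, $v\in N$, are totally ordered by inclusion. Every singleton is nested. In a chain, $D(v)$ consists of the nodes after $v$, so every set is nested.

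### 3.2 Credal bound for nested sets

Our first main result shows that negative masses are harmless on a nested set.

**Theorem 2.** *Let $N$ be nested, and let $\nu$ be a specification whose rows outside $N$ are belief functions.*

1. *$L_\nu$ is a capacity. It is 2-monotone if every row is.*
2. *If $\beta\le\nu$ is a belief specification, then $L_\beta\le L_\nu$.*
3. *If $\beta\ge\nu$ is a belief specification, then $L_\nu\le L_\beta$.*

Suppose that every distribution in a row of the CN dominates the corresponding row of $\nu$, as happens for $\sigma$ and $\lambda$. Applying part 3 to each compatible Bayesian network gives
$$L_\beta(A)\le L_\nu(A)\le\underline{\mathbb P}(A)\qquad\text{for all belief specifications }\beta\le\nu.\tag{4}$$
So the signed computation is conservative, and no outer approximation of its rows by belief functions improves on it.

*Proof.* We first freeze the rows outside $N$. Let $R=(R_{v,\pi})_{v\notin N}$ be arbitrary subsets of the respective state spaces, **possibly empty**. Define
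$$\Phi_N(R,A,\nu):=\sum_{F}\mathbf 1\big[\mathcal C(R,F)^{\downarrow t}\subseteq A\big]\prod_{v\in N,\ \pi}m_{v,\pi}(F_{v,\pi}),$$
where $F$ ranges over the choices of sets for the rows of $N$.

*Claim.* $\Phi_N$ is nonincreasing in $R$ and nondecreasing in $A$ and $\nu$. If the rows of $N$ are 2-monotone, it is supermodular in $A$.

We use induction on $|N|$. For $N=\emptyset$, the function is $\mathbf 1[\mathcal C(R)^{\downarrow t}\subseteq A]$, which has these properties.

*Separating one node.* Choose $y\in N$ whose set $D:=D(y)$ is smallest. Let $J$ be the set of nodes whose families meet $D$, and let $K$ consist of the nodes outside $J\cup\{y\}$. Three facts hold.

- $J\cap N=\emptyset$, since for $v\in N$ the set $D\subseteq D(v)$ is disjoint from $fa(v)$.
- The family of a node in $J$ lies in $D\cup fa(y)$, since it is a clique of the moral graph that meets $D$.
- The family of a node in $K$ avoids $D\cup\{y\}$, since the children of $y$ lie in $D\subseteq J$.

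Note also that $t\in D\cup\{y\}$.

For a configuration $\pi$ of $pa(y)$, let $W_\pi$ be the set of $b\in E_y$ with the following property: every configuration of $D\cup fa(y)$ that extends $(\pi,b)$ and satisfies the constraints of $J$ has $x_t\in A$. By the first fact, $W_\pi$ depends only on $R$ and $A$.

Let $\Pi$ be the set of $\pi$ that extend to a configuration of the nodes outside $D\cup\{y\}$ satisfying the constraints of $K$. It depends only on the sets chosen at nodes of $K$.

These two kinds of configuration overlap exactly in $pa(y)$. Gluing them shows that
$$\mathcal C(R,F)^{\downarrow t}\subseteq A\iff F_{y,\pi}\subseteq W_\pi\ \text{ for all }\pi\in\Pi.\tag{5}$$
Summing over the rows of $y$ therefore produces the factor $\prod_{\pi\in\Pi}q_\pi$, where $q_\pi:=\nu_{y,\pi}(W_\pi)\in[0,1]$.

Now let $R_y=(R_{y,\pi})_\pi$ be any independent random subsets of $E_y$ with $\Pr(R_{y,\pi}\subseteq W_\pi)=q_\pi$. By (5), averaging over them produces the same factor. Since $q_\pi$ does not depend on the sets chosen at the other nodes of $N$, we obtain
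$$\Phi_N(R,A,\nu)=\mathbb E\,\Phi_{N\setminus\{y\}}\big((R,R_y),A,\nu\big).\tag{6}$$

*Monotonicity.* Take independent uniform variables $U_\pi$ on $[0,1]$. Let $R_{y,\pi}=\emptyset$ if $U_\pi\le q_\pi$, and $R_{y,\pi}=E_y$ otherwise. This choice is admissible in (6), because $q_\pi=1$ whenever $W_\pi=E_y$.

Shrinking $R$, enlarging $A$ or increasing $\nu$ can only increase each $q_\pi$. With the same $U_\pi$, it can thus only shrink $R_y$. The induction hypothesis and (6) give the asserted monotonicity.

*Supermodularity.* Fix $R$, events $A_1,A_2$, and a row $\mu=\nu_{y,\pi}$. Let $W^1,W^2,W^0$ be the sets $W_\pi$ for $A_1$, $A_2$ and $A_1\cup A_2$. The set for $A_1\cap A_2$ is $W^{12}:=W^1\cap W^2$, and $W^0\supseteq W^1\cup W^2$.

Classify the subsets of $E_y$ by which of $W^0,W^1,W^2$ contain them. There are at most five classes, with total signed masses
$$\mu(W^{12}),\qquad \mu(W^1)-\mu(W^{12}),\qquad \mu(W^2)-\mu(W^{12}),$$
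$$\mu(W^0)-\mu(W^1)-\mu(W^2)+\mu(W^{12}),\qquad 1-\mu(W^0).$$
These numbers are nonnegative when $\mu$ is 2-monotone. Pick a representative of each nonempty class, and let $R_{y,\pi}$ equal it with probability the mass of its class.

With this choice, made independently for each $\pi$, equation (6) holds for all four events at once. Averaging the supermodular inequality for $\Phi_{N\setminus\{y\}}$ completes the proof of the claim.

*The three assertions.* The masses outside $N$ are nonnegative, so $L_\nu(A)$ is an average of $\Phi_N(R,A,\nu)$ over $R$. Together with $L_\nu(\emptyset)=0$ and $L_\nu(E_t)=1$, this proves part 1. It also shows that $L_\nu$ is nondecreasing in the rows of $N$.

Singletons are nested. Changing one node at a time therefore gives $L_\beta\le L_{\beta'}$ for any two belief specifications $\beta\le\beta'$.

For part 2, let $\beta'$ agree with $\beta$ on $N$ and with $\nu$ elsewhere. It is a belief specification, and $L_\beta\le L_{\beta'}\le L_\nu$. Reversing the inequalities proves part 3. ∎

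### 3.3 When fixing is needed

Our second main result shows that nestedness cannot be weakened in any graph.

**Theorem 3.** *Suppose that $N$ is not nested. Consider CNs on $G$ given by coherent intervals that are good at all but two nodes, both in $N$.*

1. *There is such a CN and an event $A$ with $L_\sigma(A)>1$.*
2. *For every $C$, there is such a CN and an event $A$ with $L_\lambda(A)>C$.*

The Appendix contains the construction. Theorems 2 and 3 together answer our question, for either representation: **a set of nodes can be left unfixed for all choices of state spaces and intervals if and only if it is nested.** A largest such set can be found in polynomial time, as a longest chain in the inclusion order of the sets $D(v)$.

**Corollary 1.** *All nodes can be left unfixed if and only if any two nodes with a common child are adjacent in $G$. If $G$ is a polytree, a set of nodes can be left unfixed if and only if it lies on one directed path.*

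*Proof.* Suppose that nonadjacent nodes $u,v$ have a common child. That child lies in $D(u)\cap D(v)$, so $u\in D(v)\setminus D(u)$ and $v\in D(u)\setminus D(v)$.

Conversely, suppose there is no such pair, and take a topological order $v_1,\dots,v_k=t$. We show by downward induction on $h$ that $v_h\to v_j$ implies $v_h\to v_i$ for all $h<i\le j$. If $j>h+1$, the induction hypothesis gives $v_{j-1}\to v_j$, since $v_{j-1}$ has some child. Then $v_h$ and $v_{j-1}$ have a common child, so $v_h\to v_{j-1}$, and we repeat. The moral graph has no additional edges, so $D(v_i)=\{v_{i+1},\dots,v_k\}$ for all $i$.

In a polytree, every node other than $t$ has exactly one child. Hence the complement of $D(v)$ consists of $v$ and its ancestors. Two such sets are comparable exactly when the two nodes lie on a directed path. ∎

The criterion also covers joint events, by adding a deterministic child as target. For a query on $(X_1,X_3)$ in the chain $X_1\to X_2\to X_3$, we get $D(X_2)=\{X_3,t\}$ and $D(X_3)=\{X_1,t\}$. These two nodes are then no longer nested.

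**Slightly bad intervals.** The intervals behind Theorem 3 are far from good. One might hope that a sufficiently small negative mass is harmless in every network. Our last result rules this out.

Take $r$ roots, all with the same capacity $\nu$ on $E$, and a binary child that indicates a set $S\subseteq E^r$. For the event that the child equals one, formula (1) becomes
$$L_r(S)=\sum_{F_1\times\dots\times F_r\subseteq S}\ \prod_{i=1}^r m(F_i).$$

**Theorem 4.** *For every capacity $\nu$ with signed mass $m$,*
$$\lim_{r\to\infty}\Big(\max_{S\subseteq E^r}L_r(S)\Big)^{1/r}=\|m\|.$$
*For the standard mass of a bad coherent interval, the limit is $1+2|\Delta|$.*

The proof is in the Appendix. Since $\|m\|=1$ exactly when $m\ge0$, belief functions are the only capacities that can be used any number of times in any network. In particular, a standard mass has this property exactly when its interval is good.

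## 4 Numerical examples

Two examples show how much can be gained by keeping the negative masses.

**Example 2.** The urn example of [1] has lower bounds $(0.06,0.10,0.15,0.25)$ and upper bounds $(0.33,0.42,0.32,0.58)$, so $\Delta=-0.23$. The conditional lower probabilities of heads are $(0.8,0.6,0.4,0.2)$. Without fixing, (3) gives
$$0.218+0.06288-0.23\cdot0.0384\approx0.272.$$
The optimal fixing adds $(0.17,0.06,0,0)$ to the upper bounds and gives $0.269$ by our evaluation ([1] reports $0.253$). The credal value is $0.328$.

The query-dependent *ad-hoc mass functions* of [1] are reported to reach $0.286$. They need not be outer approximations, and our comparison results do not cover them. ⋄

**Example 3.** Let $X$ have $2d$ states, $d\ge2$, each with probability in $[0,1/d]$. Let $Y$ be binary, with $\mathbb P(Y=1\mid X=i)=y:=d^{-1/2}$ for all $i$. The credal interval for $Y=1$ is the single point $y$.

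Since $\lambda(W)\ge1-|E\setminus W|/d$, Owen's identity shows that the interval given by $L_\lambda$ lies in $[0,2y]$. On the other hand, $\lambda$ vanishes on sets with at most $d$ elements. Every focal set of a belief function $\beta\le\lambda$ is therefore larger than that, and the interval computed from $\beta$ contains $[y^d,\,1-(1-y)^d]$.

As $d\to\infty$, the width of the signed inference tends to $0$. The width under every outer approximation by a belief function tends to $1$. ⋄

## 5 Conclusion

We have determined where belief inference needs nonnegative masses. On a nested set of nodes, signed masses give conservative bounds, preserve 2-monotonicity and are at least as tight as any fixing. On every other set they can produce lower probabilities above one. Without a restriction on the graph, any amount of negativity can be amplified exponentially.

Our results concern inference without evidence, and Theorem 3 chooses its own state spaces. We leave open which additional sets of nodes become safe when the cardinalities are prescribed, for instance when all variables are ternary.

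## A Appendix

### Proof of Theorem 3

Choose $u,v\in N$ with $D(u)$ and $D(v)$ incomparable, named so that $v$ is not an ancestor of $u$. Neither node is $t$. The set $D(v)$ meets $fa(u)$, since otherwise it would be contained in $D(u)$.

Let $Z$ be the set of strict descendants of $v$. It contains $t$ and avoids $fa(u)\cup fa(v)$. Also, $v\notin fa(u)$.

**Paths.** We distinguish two cases.

*Case 1: some moral path $Q$ from $u$ to $t$ avoids $pa(u)\cup fa(v)$.* Put $a:=u$.

*Case 2: there is no such path.* Let $Q$ be a shortest moral path within $D(v)$ from $fa(u)$ to $t$. It meets $fa(u)$ only in its first node $a$, and $a\in pa(u)$.

A directed path from $u$ to $t$ avoids $pa(u)$, so in this case it meets $fa(v)$. Let $P_3$ be its initial segment up to its first node $p$ in $fa(v)$. Then $p\in pa(v)$, where $p=u$ is allowed, and $P_3$ avoids $Z\cup\{v\}$. The path $P_3$ also avoids $Q$. Indeed, a common node would differ from $p$ and $a$, and switching there from $P_3$ to $Q$ would put us in Case 1.

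In both cases, let $z$ be the first node of $Q$ in $Z$, and let $b$ precede it. These two nodes lie in a common family $fa(c)$. As $c$ is $z$ or a child of $z$, we have $c\in Z$ and hence $b\in pa(c)$.

Fix a directed path $T$ from $c$ to $t$. Let $P_1$ follow $Q$ from $a$ to $b$, and then $T$. Let $P_2$ follow a directed path from $v$ to $c$, and then $T$. With $P_3$ absent in Case 1, we have:

- $P_1\cap P_2=T$, and $P_3$ is disjoint from both;
- $fa(u)$ meets $P_1$ only in $a$, meets $P_3$ only in $u$, and avoids $P_2$;
- $fa(v)$ meets $P_2$ only in $v$, meets $P_3$ only in $p$, and avoids $P_1$.

**States and rows.** Let $d\ge1$ and $I:=\{1,\dots,2d\}$. A node has one coordinate *of type $k$*, with values in $I$, for each path $P_k$ that contains it. Its *active* states are the tuples of coordinate values, so a node on no path has one active state. Every node also has an inactive state $\bot$. The nodes $u$ and $v$ have one coordinate each and may have further inactive states.

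Every row with an inactive parent is the point mass at $\bot$.

Consider a row of a node $w\notin\{u,v\}$ with active parents. Let $S$ be the set of active states of $w$ for which coordinates of equal type agree throughout $fa(w)$. A node with two coordinates lies on $T$ and finds both types among its parents. Hence $S$ is empty, a singleton, or the set of all active states. We define the row as follows:

- if $S$ is empty, it is the point mass at $\bot$;
- if $S$ is a singleton, it is the point mass on $S$;
- otherwise, it has bounds $[0,1]$ on the active states and $[0,0]$ on $\bot$.

All these intervals are coherent with $\Delta=0$. For each of them, $\sigma=\lambda$ has the single focal set $\{\bot\}$ or $S$.

The rows of $u$ and $v$ with active parents all receive the same coherent interval. For $B\subseteq I$, let $g(B)$ be the total signed mass, in such a row, of the sets disjoint from $B$. This is the capacity of the complement of $B$.

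- For part 1, take $d=1$, nine inactive states, and bounds $[0,1/10]$ on all eleven states. Use $\sigma$, and put $\gamma:=9/10$.
- For part 2, take $d\ge2$, bounds $[0,1/(d+1)]$ on the active states, and $[0,0]$ on $\bot$. Use $\lambda$, and put $\gamma:=1/(d+1)$.

In both settings,
$$g(B)=\gamma\ \text{ if }|B|=d,\qquad g(B)=0\ \text{ if }|B|>d.\tag{7}$$

**The query.** The active states of $t$ are pairs in $I^2$. Let $A:=E_t\setminus\{(i,i):i\in I\}$, and consider a choice $F$ of nonzero weight in (1).

If $x\in\mathcal C(F)$ and $x_t$ is active, then every node is active, since inactivity propagates to $t$. Each edge of a path $P_k$ lies in the family of a node other than $u,v$, because $P_k$ meets each of $fa(u)$ and $fa(v)$ at most once. So the coordinate of type $k$ is constant along $P_k$. Conversely, any choice of these constants satisfies all constraints other than those of $u$ and $v$.

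In Case 1, the nodes $u$ and $v$ each have one row with active parents, with sets $F_u$ and $F_v$. Put
$$H:=I,\qquad H_1:=F_u\cap I,\qquad H_2:=F_v\cap I.$$
In Case 2, the rows of $u$ with active parents are indexed by the type 1 coordinate $i$, and those of $v$ by the type 3 coordinate $j$. Put
$$H:=I^2,\qquad H_1:=\{(i,j)\in H:j\in F_{u,i}\},\qquad H_2:=\{(i,j)\in H:i\in F_{v,j}\}.$$
In either case, $\mathcal C(F)^{\downarrow t}\subseteq A$ if and only if $H_1\cap H_2=\emptyset$.

**Evaluation.** Write $e_k(h):=\mathbf 1[h\notin H_k]$. For $B\subseteq H$, let $g_k(B)$ be the total signed mass of the choices with $H_k\cap B=\emptyset$. Expanding
$$\mathbf 1[H_1\cap H_2=\emptyset]=\prod_{h\in H}\big(e_1(h)+e_2(h)-e_1(h)e_2(h)\big)$$
and summing against the product of the masses gives
$$L(A)=\sum_{B_1\cup B_2=H}(-1)^{|B_1\cap B_2|}\,g_1(B_1)\,g_2(B_2).$$

In Case 1 we have $g_1=g_2=g$. By (7), only partitions of $I$ into two halves contribute, so
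$$L(A)=\binom{2d}{d}\gamma^2.$$

In Case 2, view subsets of $H$ as zero-one matrices. Then $g_1$ is the product of $g$ over the matrix rows, and $g_2$ is its product over the columns. By (7), a nonzero term has at most $d$ ones in each row of $B_1$ and in each column of $B_2$. Since $B_1\cup B_2$ has $4d^2$ elements, the two sets are complementary, and $B_1$ has exactly $d$ ones in every row and column. If $r_d$ is the number of such matrices, then
$$L(A)=r_d\,\gamma^{4d}.$$
We have $r_d\ge2^{d^2}$, as shown by the matrices $\left(\begin{smallmatrix}M&\bar M\\ \bar M&M\end{smallmatrix}\right)$, where $M$ is any $d\times d$ zero-one matrix and $\bar M$ is its entrywise complement.

For part 1, the two cases give $2\cdot0.9^2=1.62$ and $2\cdot0.9^4=1.3122$. For part 2, they give $\binom{2d}{d}/(d+1)^2$ and at least $2^{d^2}/(d+1)^{4d}$. Both tend to infinity with $d$. ∎

### Proof of Theorem 4

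Put $K_r:=\max_S|L_r(S)|$, so that $1\le K_r\le\|m\|^r$. Since $L_{2r}(S\times S)=L_r(S)^2$ and $L_{r+1}(S\times E)=L_r(S)$, we have
$$K_{\lfloor r/2\rfloor}^2\le\max_SL_r(S)\le\|m\|^r\qquad(r\ge2).$$
It therefore suffices to prove that $\liminf K_r^{1/r}\ge\|m\|$.

**Aligning the signs.** Choose real numbers $c_e\ge1$, $e\in E$, that are algebraically independent over $\mathbb Q$. For nonempty $F\subseteq E$ and $s\in\mathbb C$, put
$$c(F):=\sum_{e\in F}c_e,\qquad \chi(s):=\sum_{F\ne\emptyset}m(F)\,c(F)^{-s}.$$
The numbers $\log c(F)$ are linearly independent over $\mathbb Q$. Otherwise, algebraic independence would give a nontrivial multiplicative relation among the pairwise nonproportional linear forms $\sum_{e\in F}z_e$. This contradicts unique factorization of polynomials.

Kronecker's theorem [12, Chapter XXIII] states that, for rationally independent reals $\omega_1,\dots,\omega_k$, the points $(e^{\mathrm i\theta\omega_1},\dots,e^{\mathrm i\theta\omega_k})$, $\theta\in\mathbb R$, are dense in the torus. We can thus make all $c(F)^{-\mathrm i\theta}$ with $m(F)\neq0$ simultaneously as close as we like to the sign of $m(F)$. By continuity of $\chi$,
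$$\sup_{0<\operatorname{Re}s<1}|\chi(s)|\ge\|m\|.\tag{8}$$

**A random event.** For $\tau>0$, form a random set $S\subseteq E^r$ by including each point $x$ independently with probability $\exp(-\tau\prod_ic_{x_i})$. A box $F_1\times\dots\times F_r$ lies in $S$ with probability $\exp(-\tau\prod_ic(F_i))$. Hence
$$\phi(\tau):=\mathbb E\,L_r(S)=\sum_{F_1,\dots,F_r\ne\emptyset}\ \prod_im(F_i)\,\exp\Big(-\tau\prod_ic(F_i)\Big).$$
This function satisfies both $|\phi(\tau)|\le K_r$ and $|\phi(\tau)|\le\|m\|^re^{-\tau}$.

Fix $s$ with $\varepsilon:=\operatorname{Re}s\in(0,1)$. Integrating the finite sum term by term gives
$$\int_0^\infty\tau^{s-1}\phi(\tau)\,d\tau=\Gamma(s)\,\chi(s)^r.$$
Split the integral at $\tau_0:=1+r\log\|m\|\ge1$. Using the first bound on $\phi$ below $\tau_0$ and the second above it, we obtain
$$|\Gamma(s)|\,|\chi(s)|^r\le K_r\frac{\tau_0^{\varepsilon}}{\varepsilon}+\|m\|^re^{-\tau_0}\le K_r\Big(\frac{\tau_0}{\varepsilon}+1\Big).$$
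The Gamma function has no zeros, and $\tau_0$ grows at most linearly in $r$. Thus $\liminf K_r^{1/r}\ge|\chi(s)|$, and (8) gives the limit.

Finally, the standard mass of a bad coherent interval has one negative entry $\Delta$, and its other entries sum to $1-\Delta$. Hence $\|m\|=1+2|\Delta|$. ∎
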